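# A dimension theoretic version of Anscombe's theorem with an application to group sequential trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the set of means can be at which the standardized average of optionally stopped normal data has a non-normal limit. If the relative sample sizes have tails of order $\exp(-ct^a)$, its maximal dimension is $(1-4a)/(1-2a)$ for $a<1/4$, and $0$ for $a\ge 1/4$. For a group sequential trial the set is countable with two looks, but can be uncountable with three.

## 1. Introduction

Anscombe's theorem tells us when a central limit theorem survives a random choice of the sample size. It concerns one probability law, whereas a stopping rule is written down before the true law is known. One may therefore ask at how many values of the unknown parameter a single rule can destroy asymptotic normality. We first fix the setting.

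Under $\mathbb P_\theta$, $\theta\in\mathbb R$, let $X_1,X_2,\ldots$ be independent $N(\theta,1)$ observations with averages $\bar X_m$. Let $U$ be an independent uniform variable, available for randomization. A *design* is a sequence $(N_n)_n$ of stopping times for the filtration $\sigma(U,X_1,\ldots,X_m)$, with $n\le N_n<\infty$ almost surely under each $\mathbb P_\theta$. Put
$$Z_{n,\theta}=\sqrt{N_n}\,(\bar X_{N_n}-\theta).$$
The law of $Z_{n,\theta}$ is always taken under $\mathbb P_\theta$. We write $X$ for a standard normal variable, $\gamma$ for its law and $\varphi$ for its density.

Berckmoes [B16] made Anscombe's theorem [A52] quantitative by means of the limit operators
$$\lambda_w(\xi_n\to\xi)=\sup_{f\in\mathcal C(\mathbb R,[0,1])}\limsup_n|\mathbb E f(\xi_n)-\mathbb Ef(\xi)|,\qquad \lambda_{\mathbb P}(\xi_n\to\xi)=\sup_{\epsilon>0}\limsup_n\mathbb P[|\xi_n-\xi|\ge\epsilon].$$
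In our setting his result reads as follows.

**Theorem 1.1** (Anscombe, Berckmoes). *For every design and every $\theta$,*
$$\lambda_w(Z_{n,\theta}\to X)\le\inf_{k_n\to\infty}\lambda_{\mathbb P_\theta}(N_n/k_n\to1).$$

He applied it, at $\theta=0$, to the trial which stops at $n$ if $\sqrt n|\bar X_n|\ge C$ and at $2n$ otherwise. The limit law is then not normal. At every other mean, however, $N_n/n\to1$ in probability and the bound vanishes. This suggests studying, for a general design, the *exceptional set*
$$E=\{\theta: Z_{n,\theta}\text{ converges weakly to a law other than }\gamma\}.$$
Equivalently, $E$ consists of the means at which a limit law exists and $\lambda_w(Z_{n,\theta}\to X)>0$. Theorem 1.1 does not control the size of $E$, as its right-hand side can be positive at every $\theta$.

It turns out that this size is governed by the tails of $N_n/n$. For $a>0$ we say that a design satisfies $(T_a)$ if there are $C,c>0$ such that
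$$\mathbb P_\theta[N_n\ge tn]\le C\exp(-ct^a)\quad\text{for all } n,\ \theta\text{ and }t\ge1.\tag{$T_a$}$$
Let $\dim_H\le\dim_P$ be the Hausdorff and packing dimensions, and put
$$D(a)=\frac{1-4a}{1-2a}\quad(0<a<1/4),\qquad D(a)=0\quad(a\ge1/4).$$

**Theorem 1.2.**

*(a) Every design satisfying $(T_a)$ has $\dim_PE\le D(a)$.*

*(b) For each $a<1/4$, some design satisfying $(T_a)$ has a limit law at every $\theta$ and has $\dim_HE=D(a)$.*

*(c) Some design with $\sup_{n,\theta}\mathbb E_\theta[(N_n/n)^p]<\infty$ for all $p>0$ has a limit law at every $\theta$ and has $\dim_HE=1$.*

Earlier extensions of Anscombe's theorem, such as [BCPR12] and those discussed there, work under a fixed law and ask $N_n/k_n$ to stabilize. For particular stopping rules, Berckmoes and Molenberghs [BM16] find a single problematic mean, which moves with the cut-off. For adaptive experiments, Du, Nair and Janson [DNJ25] give evidence that the failure of naive intervals is local in the parameter. The closest general results known to us concern superefficiency at a fixed sample size: Le Cam's null set theorem [L53] and Vovk's countability theorem [V09]. Averaging over the parameter, as in Le Cam's theorem and in Woodroofe's work on sequential confidence levels [W86], shows that $E$ is Lebesgue null (Proposition 2.6). We know of no earlier result on its dimension.

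The main observation is that the positive frequencies of the density of $Z_{n,\theta}$ with respect to $\gamma$ are boundary values, in $\theta$, of functions holomorphic in a half-plane. Condition $(T_a)$ puts these functions in a Gevrey class. This connects optional stopping with the theory of boundary zero sets of Carleson [C52] and Hruščëv [H77]. The two facts needed from that theory (the first half of the proof of Lemma 2.4, and Lemma 3.2) are classical in substance, and we include their proofs.

Part (a) is proved in section 2, and parts (b) and (c) in section 3. Section 4 deals with trials having two or three looks.

## 2. A dimension theoretic version of Anscombe's theorem

By sufficiency, $\pi_{n,m}(x)=\mathbb P_\theta[N_n=m\mid\bar X_m=x]$ has a Borel version, with values in $[0,1]$, which does not depend on $\theta$. Splitting according to the value of $N_n$ (compare the density formulas in [BIM17]), we see that the law of $Z_{n,\theta}$ is $\varphi(y)\,\mu_{n,\theta}(dy)$, where
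$$\mu_{n,\theta}(dy)=\sum_{m\ge n}\pi_{n,m}\big(\theta+y/\sqrt m\big)\,dy.\tag{1}$$

**Lemma 2.1.** *For all $n,\theta$ and all $T,J\ge1$,*
$$\sum_{T\le m<4T}\int_{-J}^J\pi_{n,m}(\theta+y/\sqrt m)\,dy\le12J\sup_\vartheta\mathbb P_\vartheta[N_n\ge T].$$

*Proof.* Let $I=[\theta-J/\sqrt T,\theta+J/\sqrt T]$. The $m$-th term is at most $2\sqrt T\int_I\pi_{n,m}$. For each $x\in I$, the interval $I$ contains an interval of length $1/\sqrt m$ with endpoint $x$. Hence
$$\int_I\mathbb P_\vartheta[N_n=m]\,d\vartheta=\int\pi_{n,m}(x)\int_I\sqrt m\,\varphi(\sqrt m(x-\vartheta))\,d\vartheta\,dx\ge\gamma([0,1])\int_I\pi_{n,m}.$$
As $\gamma([0,1])>1/3$ and $|I|=2J/\sqrt T$, summation over $m$ gives the claim. ∎

Up to and including Theorem 2.5 we assume $(T_a)$. Since $(T_a)$ implies $(T_{1/4})$ when $a\ge1/4$, we may take $a\le1/4$. Put
$$\beta=2a,\qquad\alpha=\frac{\beta}{1-\beta},\qquad\text{so that}\qquad\frac1\beta=1+\frac1\alpha,\qquad D(a)=1-\alpha.\tag{2}$$
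Apply Lemma 2.1 with $T=4^jn$. Summing over $j$, respectively splitting the range of $y$ dyadically, we find a constant $C_1$ such that, for all $n$, $\theta$, $J\ge1$ and $j\ge0$,
$$\mu_{n,\theta}([-J,J])\le C_1J,\tag{3}$$
$$\sum_{4^jn\le m<4^{j+1}n}\int\frac{\pi_{n,m}(\theta+y/\sqrt m)}{(1+|y|)^2}\,dy\le C_1\exp(-c\,2^{j\beta}).\tag{4}$$

Fix a countable dense subset $\mathcal K$ of the space $C_c^\infty(0,\infty)$ of test functions. For $\kappa\in\mathcal K$ define
$$w(z)=\int\kappa(s)e^{-isz}\,ds,\qquad\Lambda_n(\theta)=\int w(y)\,\mu_{n,\theta}(dy).$$
The function $w$ is entire, and it is a Schwartz function on $\mathbb R$. Notice that $\Lambda_n(\theta)=\mathbb E_\theta[(w/\varphi)(Z_{n,\theta})]$, where $w/\varphi$ is unbounded. The next lemma shows that weak limits can nevertheless be detected in this way.

**Lemma 2.2.** *If $\theta\in E$, then for some $\kappa\in\mathcal K$ the sequence $(\Lambda_n(\theta))_n$ has a non-zero limit.*

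*Proof.* Let $\nu\ne\gamma$ be the limit law and put $\mu=\varphi^{-1}\nu$. Then $\mu_{n,\theta}\to\mu$ against continuous functions of compact support. By (3), $\mu((-J,J))\le C_1J$ for $J\ge1$, and the convergence extends to Schwartz functions. Thus $\Lambda_n(\theta)\to\int w\,d\mu=\langle\hat\mu,\kappa\rangle$.

Suppose that all these limits are zero. Then the tempered distribution $\hat\mu$ vanishes on $(0,\infty)$, and also on $(-\infty,0)$ because $\mu$ is real. So $\mu$ has a non-negative polynomial density, which is constant by the linear growth bound. This forces $\nu=\gamma$, a contradiction. ∎

Let $\mathcal A$ be the space of functions which are holomorphic in the upper half-plane and all of whose derivatives extend continuously to its closure. We use the convention $0^0=1$.

**Lemma 2.3.** *For each $\kappa\in\mathcal K$ there are $A\ge1$ and $\epsilon>0$ such that, for all $n$ and all $x\in\mathbb R$, the function $g(h)=\Lambda_n(x+h/\sqrt n)$ extends to an element of $\mathcal A$ with*
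$$|g^{(p)}(h)|\le A^{p+1}p^{p/\beta}e^{-\epsilon\operatorname{Im}h}\qquad(p\ge0,\ \operatorname{Im}h\ge0).$$

*Proof.* Choose $\epsilon>0$ such that $\kappa$ is supported in $[2\epsilon,\infty)$. Two integrations by parts in
$$w^{(p)}(u-iv)=\int\kappa(s)(-is)^pe^{-sv}e^{-isu}\,ds$$
give a constant $A_1$ with
$$|w^{(p)}(u-iv)|\le A_1^{p+1}(1+|u|)^{-2}e^{-\epsilon v}\qquad(u\in\mathbb R,\ v\ge0,\ p\ge0).$$
For real $h$, a change of variables in (1) gives
$$g(h)=\sum_{m\ge n}\int w\big(y-h\sqrt{m/n}\big)\,\pi_{n,m}(x+y/\sqrt m)\,dy,$$
and each term belongs to $\mathcal A$. Differentiate $p$ times the block of terms with $4^jn\le m<4^{j+1}n$, shift $y$ by $\sqrt{m/n}\operatorname{Re}h$, and use (4) with $\theta=x+\operatorname{Re}h/\sqrt n$. This bounds the derivative of the block by
$$2^{(j+1)p}A_1^{p+1}C_1\exp(-c\,2^{j\beta})\,e^{-\epsilon\operatorname{Im}h}.$$
Since $\sup_{t>0}t^pe^{-ct^\beta/2}=(2p/(ce\beta))^{p/\beta}$ and $\sum_j\exp(-c\,2^{j\beta}/2)<\infty$, the blocks and their derivatives are uniformly summable, and the stated bound follows. ∎

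For $A\ge1$ and $v,\delta>0$, let $\mathcal G(A,v,\delta)$ be the set of $G\in\mathcal A$ such that $|G^{(p)}|\le A^{p+1}p^{p/\beta}$ for all $p\ge0$ and $|G(iv)|\ge\delta$.

**Lemma 2.4.** *Fix $A,v,\delta$ and $s>D(a)$. There are $\eta,\ell\in(0,1)$ with the following property. For each $G\in\mathcal G(A,v,\delta)$, the set $\{u\in[0,1]:|G(u)|\le\eta\}$ is covered by finitely many intervals $I$ satisfying*
$$|I|\ge\ell,\qquad\sum|I|^s\le4^{-s}.$$

*Proof.* Fix $G$ in the class. Let $Y$ be its set of zeros in $[0,1]$, and $Y'$ the set of accumulation points of $Y$. We first show that $\dim_HY\le D(a)$. As $Y\setminus Y'$ is countable, it suffices to consider a non-empty $Y'$.

All derivatives of $G$ vanish on $Y'$. If $u\in\mathbb R$ and $r=\operatorname{dist}(u,Y')>0$, then Taylor's formula, the bound $p!\ge(p/e)^p$ and (2) give $|G(u)|\le A(eAp^{1/\alpha}r)^p$ for all $p\ge0$. With $p=\lfloor(e^2Ar)^{-\alpha}\rfloor$ this becomes
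$$|G(u)|\le A\exp\big(1-(e^2Ar)^{-\alpha}\big).$$
A bounded holomorphic function in the upper half-plane which is not identically zero satisfies $\int\log|G(u)|(1+u^2)^{-1}du>-\infty$ ([G07], section II.4). Therefore
$$\int_{-1}^2\operatorname{dist}(u,Y')^{-\alpha}\,du<\infty.$$
So the $r$-neighbourhood of $Y'$ has measure $O(r^\alpha)$ as $r\to0$, and $\dim_HY'\le1-\alpha=D(a)$.

It follows that the compact set $Y$ can be covered by finitely many open intervals with $\sum|I|^s\le4^{-s}$. On the rest of $[0,1]$ we have $|G|\ge2\eta_G$ for some $\eta_G\in(0,1)$. The same intervals then cover $\{u\in[0,1]:|\widetilde G(u)|\le\eta_G\}$ whenever $\sup_{[0,1]}|\widetilde G-G|<\eta_G$.

By the Arzelà–Ascoli theorem, $\mathcal G(A,v,\delta)$ is compact for locally uniform convergence on the closed half-plane. Hence finitely many of these neighbourhoods cover it. Take for $\eta$ and $\ell$ the smallest $\eta_G$ and the smallest length that occur. ∎

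We now pass from one scale to all scales, in the spirit of Furstenberg's use of microsets [F08]. Recall that a countable union of sets of upper box dimension at most $s$ has packing dimension at most $s$ ([F14], chapter 3).

**Theorem 2.5** (Dimension theoretic Anscombe). *If a design satisfies $(T_a)$, then $\dim_PE\le D(a)$.*

*Proof.* Fix $\kappa\in\mathcal K$, a rational $\delta\in(0,1)$ and $s>D(a)$. By Lemma 2.2, it suffices to show that the set $E_{\kappa,\delta}$ on which $\Lambda_n$ has a limit of modulus greater than $\delta$ has packing dimension at most $s$.

Take $A,\epsilon$ from Lemma 2.3 and choose $v>0$ with $Ae^{-\epsilon v}\le\delta/2$. For all $n$ and $x$, and all complex $z$ with $\delta\le|z|\le A+1$, the function
$$h\mapsto\Lambda_n(x+h/\sqrt n)-z$$
belongs to $\mathcal G(2A+1,v,\delta/2)$. Let $\eta,\ell$ be given by Lemma 2.4 for this class. Since $|\Lambda_n|\le A$, the set $E_{\kappa,\delta}$ is covered by the countably many sets
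$$F=\{\theta:|\Lambda_n(\theta)-z|\le\eta\text{ for all }n\ge n_0\},$$
where $n_0\in\mathbb N$ and $z\in\mathbb Q+i\mathbb Q$ lies in the above annulus.

Fix such an $F$ and an interval $[x,x+r]$ with $r\le n_0^{-1/2}$. For $n=\lfloor r^{-2}\rfloor$ we have $n\ge n_0$ and $r\le n^{-1/2}\le2r$. Lemma 2.4, after rescaling, covers $F\cap[x,x+r]$ by finitely many intervals with
$$\ell r\le|I|\le r/2,\qquad\sum|I|^s\le r^s.$$
Given $\rho<r$, repeat this step on every interval that is longer than $\rho$. After finitely many steps we have a cover with all lengths in $[\ell\rho,\rho]$, and still $\sum|I|^s\le r^s$. It thus consists of at most $r^s(\ell\rho)^{-s}$ intervals. So $F\cap[x,x+r]$ has upper box dimension at most $s$, and the theorem follows. ∎

Without any tail condition, one still has the following analogue of Le Cam's theorem.

**Proposition 2.6.** *For every design, $E$ is Lebesgue null.*

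*Proof.* Let $f(y)=e^{i\xi y}-e^{-\xi^2/2}$ and let $J$ be a bounded interval. The law of $R_n=\sup_{m\ge n}|\bar X_m-\theta|$ does not depend on $\theta$, and $\mathbb ER_n\le2/\sqrt n$ by Doob's inequality for reverse martingales. The indicators $1_J(\bar X_{N_n})$ and $1_J(\theta)$ differ only if $\theta$ is within $R_n$ of an endpoint of $J$. Hence
$$\int\mathbb E_\theta|1_J(\bar X_{N_n})-1_J(\theta)|\,d\theta\le8/\sqrt n.$$
In particular $\sum_m\int_J\pi_{n,m}=\int\mathbb P_\theta[\bar X_{N_n}\in J]\,d\theta$ is finite, and Fubini's theorem gives
$$\int\mathbb E_\theta[f(Z_{n,\theta})1_J(\bar X_{N_n})]\,d\theta=\int f\,d\gamma\cdot\sum_m\int_J\pi_{n,m}=0.$$
So the uniformly bounded functions $\theta\mapsto\mathbb E_\theta f(Z_{n,\theta})$ tend to $0$ in the weak* topology of $L^\infty(\mathbb R)$. On the set where they converge pointwise, the limit is then $0$ almost everywhere. Now let $\xi$ run through $\mathbb Q$. ∎

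## 3. Optimality of the dimension bound

Our examples are mixtures of trials with two looks. For $0<\rho<1$, let $M_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}X)$. This operator is a contraction of $L^2(\gamma)$ which multiplies the $k$-th Hermite polynomial by $\rho^k$. In particular, the kernel of $\mathrm{Id}-M_\rho$ consists of the constants.

**Lemma 3.1.** *Suppose that a trial stops at $m$ with probability $\psi(\bar X_m)$, and otherwise at $Rm$, where $R\ge2$ is an integer. Under $\mathbb P_\theta$, its standardized average has density*
$$1+(\mathrm{Id}-M_{1/\sqrt R})\psi_\theta,\qquad\psi_\theta(y)=\psi(\theta+y/\sqrt m),$$
*with respect to $\gamma$.*

*Proof.* The standardized averages at times $m$ and $Rm$ are jointly normal with correlation $1/\sqrt R$. So the two terms in (1) are $\psi_\theta$ and $1-M_{1/\sqrt R}\psi_\theta$. ∎

For integers $2\le q<b$, let
$$\mathcal C=\Big\{\sum_{j\ge1}d_jb^{-j}:d_j\in\{0,\ldots,q-1\}\Big\}.$$
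This set has Hausdorff dimension $d=\log q/\log b$, and $b^j\mathcal C\subset\mathcal C+\mathbb Z$ for all $j\ge0$.

**Lemma 3.2.** *If $0<a<1/4$ and $d<D(a)$, there are complex numbers $(c_l)_{l\ge1}$ and constants $C,c>0$ such that*
$$|c_l|\le C\exp(-c\,l^{2a}),\qquad\sum_{l\ge1}c_le^{2\pi il\theta}=1\quad\text{for all }\theta\in\mathcal C.$$

*Proof.* Take $\alpha,\beta$ as in (2), and put $\sigma=\alpha+d<1$. Let $\Gamma$ be the image of $\mathcal C$ under $\theta\mapsto e^{2\pi i\theta}$, and let $\mathfrak m$ be the probability measure on $\Gamma$ obtained from independent uniform digits. Every disc of radius $r\le2$ centred on $\Gamma$ has $\mathfrak m$-measure at least $b_1r^d$, for some $b_1>0$. With the principal branch of the power, define
$$\Psi(z)=\int(1-z\bar\zeta)^{-\sigma}\,\mathfrak m(d\zeta),\qquad f(z)=e^{-\Psi(z)}=\sum_{l\ge0}f_lz^l\qquad(|z|<1).$$

Choose $\epsilon\in(0,1)$ with $\sigma(\pi/2+\arcsin\epsilon)<\pi/2$. Let $|z_0|<1$ and $r=\operatorname{dist}(z_0,\Gamma)$. For $|z-z_0|\le\epsilon r$ and $\zeta\in\Gamma$, the quotient $(1-z\bar\zeta)/(1-z_0\bar\zeta)$ is within $\epsilon$ of $1$. Hence $|\arg(1-z\bar\zeta)|\le\pi/2+\arcsin\epsilon$. So $\Psi$ is holomorphic on this disc, and there
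$$\operatorname{Re}\Psi(z)\ge b_2\int|z_0-\zeta|^{-\sigma}\,\mathfrak m(d\zeta)\ge b_2(2r)^{-\sigma}b_1r^d=b_3r^{-\alpha},$$
with $b_2,b_3>0$ independent of $z_0$. Cauchy's estimates, followed by maximization over $r$, give a constant $A\ge1$ with
$$|f^{(p)}(z_0)|\le p!\,(\epsilon r)^{-p}\exp(-b_3r^{-\alpha})\le A^{p+1}p^{p/\beta}.\tag{5}$$

Estimating the Taylor coefficients of $f^{(p)}$ by its supremum, we obtain $|f_l|\le A(2Ap^{1/\beta}/l)^p$ for $l\ge1$ and $0\le p\le l/2$. The choice $p=\lfloor(l/(2eA))^\beta\rfloor$ yields $|f_l|\le A\exp(1-(l/(2eA))^\beta)$.

The series therefore converges uniformly on the closed disc. By the first inequality in (5) with $p=0$, its sum vanishes on $\Gamma$. As $f_0=e^{-1}$, we can take $c_l=-ef_l$. ∎

A sample size of order $l^2$ can supply the $l$-th term of this series. This is the idea of the next construction.

**Lemma 3.3.** *Let $0<a<1/4$, $d<D(a)$ and $B>0$. There are a design satisfying $(T_a)$ and a law $\nu$ with $\nu([-B,B])<\gamma([-B,B])$ such that, in total variation, the law of $Z_{n,\theta}$ tends to $\nu$ for $\theta\in\mathcal C$ and to $\gamma$ for $\theta\notin\mathcal C$.*

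*Proof.* Take $(c_l)_l$ from Lemma 3.2 and put $S=\sum_l|c_l|$. Fix a positive integer $L$, to be chosen below, and put $\omega=2\pi/L$. Given $n$, let $j\ge0$ be minimal with $b^{2j}\ge n$. Draw $l\ge1$ with probability $|c_l|/S$, and look at the data at time $m_l=(Llb^j)^2$. Stop with probability $\psi_l(\bar X_{m_l})$, where
$$\psi_l(x)=\tfrac12\big(1-\cos(2\pi lb^jx+\arg c_l)\big)\,1_{\{\operatorname{dist}(x,\mathcal C)\le n^{-1/4}\}},$$
and otherwise stop at $2m_l$. Then $n\le N_n\le2L^2b^2l^2n$, so the decay of $(c_l)_l$ gives $(T_a)$.

By Lemma 3.1, $Z_{n,\theta}$ has $\gamma$-density $1+(\mathrm{Id}-M_{1/\sqrt2})\bar\psi_{n,\theta}$, where
$$\bar\psi_{n,\theta}(y)=\sum_l\frac{|c_l|}S\,\psi_l\big(\theta+y/\sqrt{m_l}\big)\in[0,1].$$
If $\theta\notin\mathcal C$, then for each $y$ this vanishes for large $n$, and the limit law is $\gamma$. If $\theta\in\mathcal C$ and $|y|\le n^{1/4}$, all the indicators equal $1$. Since $b^j\theta\in\mathcal C+\mathbb Z$, we then have
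$$\bar\psi_{n,\theta}(y)=\frac12-\frac1{2S}\operatorname{Re}\Big(e^{i\omega y}\sum_lc_le^{2\pi ilb^j\theta}\Big)=\frac12-\frac{\cos\omega y}{2S}.$$
By dominated convergence, the densities converge in $L^2(\gamma)$ to
$$\frac{d\nu}{d\gamma}(y)=1-\frac1{2S}\Big(\cos\omega y-e^{-\omega^2/4}\cos\frac{\omega y}{\sqrt2}\Big).$$
On $[-B,B]$ the bracket equals $\frac14\omega^2(1-y^2)+O(\omega^4)$. Hence
$$\nu([-B,B])=\gamma([-B,B])-\frac{\omega^2B\varphi(B)}{4S}+O(\omega^4),$$
and it remains to take $L$ large. ∎

**Theorem 3.4.** *Parts (b) and (c) of Theorem 1.2 hold. Moreover, for a given $B>0$, the designs can be chosen such that $\lim_n\mathbb P_\theta[|Z_{n,\theta}|\le B]<\mathbb P[|X|\le B]$ at every $\theta\in E$.*

*Proof.* The numbers $\log q/\log b$ are dense in $(0,1)$. For (b), choose sets $\mathcal C_i$ whose dimensions increase strictly to $D(a)$. As $D$ is continuous, there are $a_i\in(a,1/4)$ with $\dim_H\mathcal C_i<D(a_i)$. Apply Lemma 3.3 with $a_i$ to the shifted observations $X_m-2i$. This gives designs $(N_n^{(i)})_n$ with exceptional sets $\mathcal C_i+2i$, which are pairwise disjoint. Because $a_i>a$, there are $C_i\ge1$ with
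$$\mathbb P_\theta[N_n^{(i)}\ge tn]\le C_i\exp(-t^a).$$

Run the $i$-th design with probability $p_i$ proportional to $2^{-i}/C_i$. The resulting design satisfies $(T_a)$. Its limit law is $(1-p_i)\gamma+p_i\nu_i$ on $\mathcal C_i+2i$, where $\nu_i$ comes from Lemma 3.3, and it is $\gamma$ elsewhere. Thus $E=\bigcup_i(\mathcal C_i+2i)$ has Hausdorff dimension $D(a)$, and the coverage claim follows.

For (c), let $\dim_H\mathcal C_i\to1$ and choose $a_i\in(0,1/4)$ with $\dim_H\mathcal C_i<D(a_i)$. Then argue in the same way, with $\exp(-(\log t)^2)$ in place of $\exp(-t^a)$. ∎

Notice that $U$ is only a convenience in these examples. For $n\ge2$ it can be generated from $X_1-X_2$, which is independent of $(\bar X_m)_{m\ge2}$.

## 4. An application in biostatistics

In a group sequential trial, the maximal sample size is usually a fixed multiple of the size of the first group. Then $n\le N_n\le Rn$, so $(T_a)$ holds for all $a$ and Theorem 2.5 gives $\dim_PE=0$. This is so whatever the number of looks and whatever the stopping boundaries. Outside this set of dimension zero, the mere existence of a limit law justifies the interval $\bar X_{N_n}\pm B/\sqrt{N_n}$.

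For the two looks used in [B16] we can say more. The last step of the following proof is the argument by which Del Nin [D20] controls the points with a non-constant blow-up; see also [V09].

**Theorem 4.1.** *The exceptional sets of designs with $N_n\in\{n,2n\}$ are exactly the countable subsets of $\mathbb R$.*

*Proof.* Given distinct points $x_i$, run the trial of [B16] on the observations $X_m-x_i$ with probability $p_i>0$, where $\sum p_i=1$. By Lemma 3.1, the limit law is $\gamma$ except at the points $x_i$, where its $\gamma$-density is $1+p_i(\mathrm{Id}-M_{1/\sqrt2})1_{\{|\cdot|\ge C\}}\ne1$. The empty set arises from $N_n=n$.

Conversely, let $N_n\in\{n,2n\}$ and $\theta\in E$, with limit law $\nu$. Put $\psi_{n,\theta}(y)=\pi_{n,n}(\theta+y/\sqrt n)$. By Lemma 3.1, each weak* cluster point $\psi$ of this sequence in $L^\infty(\mathbb R)$ satisfies $d\nu/d\gamma=1+(\mathrm{Id}-M_{1/\sqrt2})\psi$. So the cluster points are non-constant, and any two of them differ by a constant.

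Fix a cluster point $\psi$. In a fixed countable dense set of real test functions, choose $K$ with $\int\psi K'\ne0$. Define
$$V_n(x)=\int\pi_{n,n}(x+y/\sqrt n)K'(y)\,dy.$$
Since $\int K'=0$, the whole sequence satisfies
$$V_n(\theta+h/\sqrt n)\to\chi(h):=\int\psi(y)K'(y-h)\,dy.$$
The convergence is locally uniform, because these functions of $h$ are equi-Lipschitz. Now $\chi$ is the derivative of a bounded function and $\chi(0)\ne0$, so $\chi$ is not constant. Therefore $\theta$ belongs to one of the countably many sets
$$F=\Big\{x:|V_n(x)-z|<\epsilon<\inf_{h\in I}|V_n(x+h/\sqrt n)-z|\text{ for all }n\ge n_0\Big\},$$
where $z,\epsilon$ are rational and $I$ is a non-degenerate compact interval with rational endpoints, not containing $0$.

Suppose that $x,x'\in F$ are distinct, and label them so that $x'-x$ has the sign of the points of $I$. If they are sufficiently close, then $\sqrt n(x'-x)\in I$ for some $n\ge n_0$. This gives $|V_n(x')-z|>\epsilon$, contradicting $x'\in F$. So each $F$ is uniformly discrete, and $E$ is countable. ∎

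One additional look destroys countability.

**Theorem 4.2.** *Let $0<r_{j+1}\le r_j/4$ and $r_{j+1}/r_j\to0$. The Cantor set $\mathcal D=\{\sum_j\epsilon_jr_j:\epsilon_j\in\{0,1\}\}$ is the exceptional set of a design with $N_n\in\{n,4n,16n\}$ which has a limit law at every $\theta$.*

*Proof.* It suffices to define $N_n$ for large $n$. Determine $j$ by $\sqrt{r_jr_{j+1}}<n^{-1/2}\le\sqrt{r_{j-1}r_j}$. Then
$$\sqrt n\,r_{j-1}\to\infty,\qquad\sqrt n\,r_{j+1}\to0.$$
Let $x_0$ run through the sums $\sum_{i<j}\epsilon_ir_i$, which are at least $2r_{j-1}/3$ apart, and put $x_1=x_0+r_j$. With $G(y)=\max\{0,1-|y|\}$, define
$$u_n(x)=\tfrac12\sum_{x_0}\big[G(\sqrt n(x-x_0))+G(\sqrt n(x-x_1))\big],\qquad v_n(x)=\tfrac12\sum_{x_0}G(\sqrt n(2x-x_0-x_1)).$$
For large $n$, the terms belonging to different $x_0$ have disjoint supports. So $u_n$ and $v_n$ take values in $[0,1]$ and are $\sqrt n$-Lipschitz.

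Toss a fair coin. On heads, stop at $n$ with probability $u_n(\bar X_n)$, and otherwise at $4n$. On tails, stop at $4n$ with probability $1-v_n(\bar X_{4n})$, and otherwise at $16n$. By Lemma 3.1, $Z_{n,\theta}$ has $\gamma$-density $1+\frac12(\mathrm{Id}-M_{1/2})H_{n,\theta}$, where
$$H_{n,\theta}(y)=u_n(\theta+y/\sqrt n)-v_n(\theta+y/(2\sqrt n)).$$
Put $h=\sqrt n\,r_j$. For fixed $y$ and large $n$, uniformly in $x_0$,
$$2H_{n,x_0}(y)=G(y)+G(y-h)-G(y-h)=G(y),$$
$$2H_{n,x_1}(y)=G(y+h)+G(y)-G(y+h)=G(y).$$
Each $\theta\in\mathcal D$ is within $4r_{j+1}/3=o(n^{-1/2})$ of some $x_0$ or $x_1$. Hence $H_{n,\theta}\to G/2$ boundedly, and the limit density is $1+\frac14(\mathrm{Id}-M_{1/2})G\ne1$. For $\theta\notin\mathcal D$ we have $H_{n,\theta}\to0$ boundedly, and the limit law is $\gamma$. ∎

Two features of our setting cannot simply be dropped.

First, $E$ only counts means at which a limit law exists. For looks at $n$ and $2n$ with stopping probability $\frac12(1+\cos(\sqrt n\bar X_n))$, Lemma 3.1 shows that $Z_{n,\theta}$ fails to converge to $\gamma$ at every $\theta$.

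Second, normality of the observations cannot be replaced by finiteness of the variance alone. With uniformly distributed errors of variance $1$, the midrange of the first $n$ observations estimates $\theta$ at rate $1/n$. Centring the rule of [B16] at the midrange then produces the same non-normal limit at every mean.
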